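\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\Sp}{\mathbb{S}^{m-1}}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}{\mathcal{N}}

\begin{document}

\title[Intersections with a Random Cap]{An Asymptotically Exact Isoperimetric Result for Intersections with a Random Cap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60D05}
\keywords{isoperimetric inequality, rearrangement, concentration of measure, high-dimensional geometry}

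\begin{abstract}
Fix acute angles $\theta,\omega$ with $\theta+\omega>\pi/2$, and let $A\subseteq\mathbb{S}^{m-1}$ have the measure of a spherical cap of angle $\theta$. How small can the intersection of $A$ with a random cap of angle $\omega$ be? Earlier results show that the worst case is given by a cap, provided that one enlarges $\omega$ or accepts the loss of a factor $e^{o(m)}$. We show, with no enlargement, that every fixed quantile of the intersection measure is at least $1-O(m^{-1/2}\log^{3/2}m)$ times its value for a cap. This determines the worst case asymptotically, including the leading constant. The comparison extends to a range of exponentially small probabilities, and the factor cannot in general be replaced by $1$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ be the Haar probability measure on the unit sphere $\Sp\subseteq\mathbb{R}^m$, and let $\Y$ be a random point with law $\mu$. All sets are assumed measurable. We write $\angle(\x,\y)=\arccos\ip{\x}{\y}$ and
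$$\Cp(\z_0,\theta)=\{\x\in\Sp:\angle(\z_0,\x)\le\theta\}.$$
Following \cite{BOW}, a set with the same measure as this cap is said to have effective angle $\theta$. The starting point of the subject is L\'evy's inequality \cite{levy}.

\begin{proposition}[Isoperimetric Inequality]\label{P:levy}
If a closed set $B\subseteq\Sp$ has effective angle at least $\beta>0$, then the set of points within angle $s$ of $B$ has effective angle at least $\min\{\beta+s,\pi\}$.
\end{proposition}

Thus caps are the sets that a random cap is most likely to miss. Barnes, \"Ozg\"ur and Wu asked how large the intersection must be when it is not empty. A version of their answer was used to solve the Gaussian case of Cover's problem on the relay channel \cite{WBO}. To state it, let $\angle(\z_0,\y_0)=\alpha$ and put
$$V(\alpha)=\mu\big(\Cp(\z_0,\theta)\cap\Cp(\y_0,\omega)\big),\qquad p(\alpha)=\PP\big(\angle(\z_0,\Y)\ge\alpha\big).$$

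\begin{proposition}[Barnes, \"Ozg\"ur and Wu \cite{BOW}]\label{P:BOW}
Let $\epsilon>0$ and let $m$ be large in terms of $\epsilon$. If $A$ has effective angle $\theta>0$ and $\theta+\omega>\pi/2$, then
$$\PP\big(\mu(A\cap\Cp(\Y,\omega+\epsilon))>(1-\epsilon)V(\pi/2)\big)\ge1-\epsilon .$$
\end{proposition}

For acute angles, replacing $\omega$ by $\omega+\epsilon$ changes $V(\pi/2)$ by a factor exponential in $m$. Proposition~\ref{P:BOW} therefore identifies only the exponential order of the smallest intersection. Bai, Wu and \"Ozg\"ur \cite[Proposition 3.3]{BWO} later obtained this order by optimal transport, in a form that keeps $\omega$ and loses a factor $e^{\epsilon m}$. Liu, Mohanty, Schramm and Yang \cite{LMSY} proved two-sided concentration of the intersection around its mean. Their bounds concern a different regime: for fixed acute angles and $A$ a cap, the typical intersection is exponentially smaller than the mean.

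For acute $\theta,\omega$ the function $V$ is nonincreasing, and it is strictly decreasing on $[|\theta-\omega|,\theta+\omega]$. So if $A$ is a cap and $\alpha$ is inside this interval, the intersection exceeds $V(\alpha)$ with probability exactly $1-p(\alpha)$. Our main result says that every set does as well, up to a factor tending to one. Throughout,
$$\epsilon_m=\frac{(\log m)^{3/2}}{\sqrt m}.$$

\begin{theorem}\label{T:main}
For every $\kappa\in(0,1)$ there are constants $C(\kappa)$ and $M(\kappa)$ with the following property. Suppose that $m\ge M(\kappa)$ and
\begin{equation}\label{eq:range}
0<\theta,\omega\le\frac\pi2-\kappa,\qquad \frac\pi2-\frac1{\kappa\sqrt m}\le\alpha\le\theta+\omega-\kappa .
\end{equation}
Then every set $A\subseteq\Sp$ with effective angle $\theta$ satisfies
$$\PP\Big(\mu(A\cap\Cp(\Y,\omega))>\big(1-C(\kappa)\epsilon_m\big)V(\alpha)\Big)>1-p(\alpha).$$
\end{theorem}

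Nothing is lost in the angle or in the probability. Taking $\alpha=\pi/2+O(m^{-1/2})$ gives any fixed failure probability, and taking a fixed $\alpha\in(\pi/2,\theta+\omega)$ gives an exponentially small one. The theorem leads to an explicit formula for the worst case. Let $\Phi$ be the standard normal distribution function, and define the quantiles
$$Q_A(p)=\inf\big\{v:\PP\big(\mu(A\cap\Cp(\Y,\omega))\le v\big)\ge p\big\}.$$

\begin{corollary}\label{C:main}
Fix $u\in\mathbb{R}$ and $\theta,\omega\in(0,\pi/2)$ with $\theta+\omega>\pi/2$. Put $\Delta_0=\sin^2\theta-\cos^2\omega$ and $b_0=\cos\theta\cos\omega/\Delta_0$. Then, with infima over all sets of effective angle $\theta$,
\begin{equation}\label{eq:quantile}
\inf_A Q_A(\Phi(u))=\frac{(1+O(\epsilon_m))\,\Delta_0^{m/2}}{2\pi m\cos\theta\cos\omega}
\exp\Big(b_0u\sqrt m-\Big(b_0^2+\frac{1-\Delta_0}{2\Delta_0}\Big)u^2\Big)
\end{equation}
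and
\begin{equation}\label{eq:enlarge}
\inf_A\PP\Big(\mu\big(A\cap\Cp(\Y,\omega+\tfrac u{\sqrt m})\big)>V(\tfrac\pi2)\Big)=\Phi\Big(\frac{u\sin\omega}{\cos\theta}\Big)+O(m^{-1/2}).
\end{equation}
\end{corollary}

For these angles, \eqref{eq:enlarge} contains the conclusion of Proposition~\ref{P:BOW} and gives the exact asymptotic trade-off between enlargement and probability. One might hope that caps are extremal with no error at all, as they are in Proposition~\ref{P:levy}. This is false, already for the median.

\begin{proposition}[Caps Are Not Exactly Extremal]\label{P:notexact}
Let $m\ge3$, let $\theta,\omega\in(0,\pi/2)$, and let $|\theta-\omega|<\alpha<\min\{\theta+\omega,\pi-\omega\}$. Then some set $A$ of effective angle $\theta$ has $Q_A(p(\alpha))<V(\alpha)$.
\end{proposition}

Unlike Proposition~\ref{P:BOW}, Theorem~\ref{T:main} needs the angles to stay away from the degenerate cases. If $\theta$ or $\omega$ exceeds $\pi/2$ by a fixed amount, Markov's inequality already shows that the intersection is $(1-o(1))\min\{\mu(A),\mu(\Cp(\Y,\omega))\}$ with high probability. We make no claim when $\theta$ or $\omega$ tends to $\pi/2$, or when $\alpha$ tends to $\theta+\omega$. Nor do we claim that the rate $\epsilon_m$ is optimal.

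The proof in \cite{BOW} rests on rearrangement, which bounds \emph{averages} of the function $\y\mapsto\mu(A\cap\Cp(\y,\omega))$. Such bounds do not in general compare individual level sets (see \cite[Section 11]{christ} for the Euclidean case). Here, passing from an average to a quantile costs a factor of order $\sqrt m$ when $\alpha=\pi/2$. We recover this factor in two steps. In Section~\ref{S:loc} we show that a set which does no better than a cap must lie almost entirely in a thin band around the boundary of a cap. In Section~\ref{S:proof} we show, by two applications of the divergence theorem, that for such a set the quantile exceeds the average by asymptotically the same factor as for a cap, or more.

\section{Rearrangement and Estimates for Caps}

The letter $C$ and the constants in $O(\cdot)$ depend only on $\kappa$ and may change from line to line. Numbered constants stay fixed, and $m$ is always large in terms of all these constants.

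It is convenient to describe caps by cosines. A coordinate of $\Y$ has density $f(t)=f(0)(1-t^2)^{(m-3)/2}$, where $f(0)=\sqrt{m/2\pi}\,(1+O(1/m))$. Let $T(t)=\int_t^1f$. We use the following standard facts:
\begin{align}
(m-1)\int_t^1 sf(s)\,ds&=(1-t^2)f(t),\label{eq:bary}\\
T(t)&\le(1-t^2)^{(m-1)/2}\quad\text{for }t\ge0,\label{eq:capbound}\\
T(-u/\sqrt m)&=\Phi(u)+O(1/m)\quad\text{for }|u|\le C,\label{eq:clt}
\end{align}
and, for $-C/\sqrt m\le t\le1-1/C$,
\begin{equation}\label{eq:logT}
\log T(t)=\frac m2\log(1-t^2)+O(\log m),\qquad
\frac{f(t)}{T(t)}\ge\max\Big\{\frac{\sqrt m}{C},(m-1)t\Big\}.
\end{equation}
The last bound follows from \eqref{eq:bary} and from the monotonicity of $f/T$, which holds because $f$ is log-concave.

For a set $A$ and a number $c$ put
$$\psi_{A,c}(\y)=\mu\{\x\in A:\ip\x\y\ge c\}.$$
This is a continuous function of $\y$. For unit vectors with $\ip{\z_0}{\y_0}=-t$, define
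$$L(h,c,t)=\mu\{\x:\ip\x{\z_0}\ge h,\ \ip\x{\y_0}\ge c\},\qquad J(h,c,t)=\int_t^1L(h,c,s)f(s)\,ds .$$
The function $L$ is nonincreasing in each variable. Let $\q=a_1\z_0+a_2\y_0$ be the vector with $\ip\q{\z_0}=h$ and $\ip\q{\y_0}=c$. With $\Delta=1-h^2-c^2-t^2-2hct$ we have
\begin{equation}\label{eq:corner}
a_1=\frac{h+ct}{1-t^2},\qquad a_2=\frac{c+ht}{1-t^2},\qquad 1-|\q|^2=\frac{\Delta}{1-t^2}.
\end{equation}
Set $\ell(h,c,t)=\frac12\log(1-|\q|^2)$. Differentiating gives
\begin{equation}\label{eq:grad}
\partial_c\ell=-\frac{c+ht}{\Delta},\qquad \partial_t\ell=-\frac{c+ht}{\Delta}\cdot\frac{h+ct}{1-t^2}.
\end{equation}

Call $(h,c,t)\in(-1,1)^3$ \emph{admissible} if $h,c,\Delta\ge1/C$ and $t\ge-C/\sqrt m$. Note that $\Delta=(1-h^2)(1-t^2)-(c+ht)^2$. So at admissible triples the quantities $1-h^2$, $1-t^2$, $a_1$, $a_2$ and $t+hc$ are bounded away from zero, and $\ell$ has bounded first and second derivatives in a neighborhood of fixed size.

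\begin{lemma}\label{L:laplace}
Uniformly over admissible triples,
\begin{align}
L(h,c,t)&=(1+O(1/m))\frac{(1-t^2)^{3/2}}{2\pi m(h+ct)(c+ht)}\,e^{m\ell(h,c,t)},\label{eq:L}\\
J(h,c,t)&=(1+O(1/m))\frac{\Delta}{m(t+hc)}\,L(h,c,t)f(t).\label{eq:J}
\end{align}
\end{lemma}

\begin{proof}
The projection of $\Y$ to the plane of $\z_0,\y_0$ has density $\frac{m-2}{2\pi}(1-|\zeta|^2)_+^{(m-4)/2}$. In the coordinates $d_1=\ip\zeta{\z_0}-h$ and $d_2=\ip\zeta{\y_0}-c$ we have $|\zeta|^2=|\q|^2+2a\cdot d+|\zeta-\q|^2$, where $a=(a_1,a_2)$ and $|\zeta-\q|=O(|d|)$. Hence
$$L=\frac{(m-2)e^{(m-4)\ell}}{2\pi\sqrt{1-t^2}}\int_{[0,\infty)^2}\Big(1-e^{-2\ell}\big(2a\cdot d+|\zeta-\q|^2\big)\Big)_+^{(m-4)/2}\,dd_1\,dd_2 .$$
The integrand is at most $\exp(-(m-4)e^{-2\ell}a\cdot d)$. For $|d|\le m^{-1/2}$ it equals $\exp(-me^{-2\ell}a\cdot d)(1+O(|d|+m|d|^2))$. So the integral is $(1+O(1/m))e^{4\ell}/(m^2a_1a_2)$, which gives \eqref{eq:L}.

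Let $s_0>0$ be a small constant. By \eqref{eq:L}, for $0\le s\le s_0$,
$$\frac{L(h,c,t+s)f(t+s)}{L(h,c,t)f(t)}=\big(1+O(s+1/m)\big)\Big(1-\frac{2(t+hc)s+s^2}{\Delta}\Big)^{m/2}.$$
For $s>s_0$ the left side is exponentially small, by monotonicity. Integrating in $s$ gives \eqref{eq:J}.
\end{proof}

As in \cite{BOW}, general sets are compared with caps through the spherical Riesz inequality. We need only its form for sets.

\begin{theorem}[Baernstein and Taylor \cite{BT}]\label{T:BT}
Let $K$ be bounded and nondecreasing on $[-1,1]$. Let $A,D\subseteq\Sp$, and let $A^*,D^*$ be caps with a common pole and the same measures as $A,D$. Then
$$\int_D\int_AK(\ip\x\y)\,d\mu(\x)\,d\mu(\y)\le\int_{D^*}\int_{A^*}K(\ip\x\y)\,d\mu(\x)\,d\mu(\y).$$
\end{theorem}

The next lemma is essentially the argument of \cite{BOW} in quantitative form.

\begin{lemma}\label{L:avg}
Let $(h,c,t)$ be admissible and $\mu(A)\ge T(h)$. If $\mu(B)=T(t)$, then
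\begin{equation}\label{eq:avg}
\int_B\psi_{A,c}\,d\mu\ge J(h,c,t).
\end{equation}
If $\psi_{A,c}\le v$ on a set of measure at least $T(t)$, then $v\ge L(h,c,t)/(C\sqrt m)$.
\end{lemma}

\begin{proof}
Passing to a subset, we may assume $\mu(A)=T(h)$. Apply Theorem~\ref{T:BT} with $K=1_{[c,1]}$ and $D=\Sp\setminus B$. The functions $\psi_{A,c}$ and $\psi_{A^*,c}$ both have integral $T(h)T(c)$. Therefore $\int_B\psi_{A,c}$ is at least the integral of $\psi_{A^*,c}$ over $\Sp\setminus D^*$, which is $J(h,c,t)$. In the second statement we get $vT(t)\ge J(h,c,t)$, and we apply \eqref{eq:J} and \eqref{eq:logT}.
\end{proof}

Our other external tool is the dimension-free stability of Gaussian isoperimetry, in the barycentric form introduced by Eldan \cite{eldan}. Let $\gamma$ be the standard Gaussian measure on $\mathbb{R}^m$. Let $\Per(E)$ be the integral of its density over the reduced boundary of $E$, so that a half-space of measure $\Phi(u)$ has perimeter $\Phi'(u)$.

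\begin{theorem}[Barchiesi, Brancolini and Julin \cite{BBJ}]\label{T:BBJ}
There is an absolute constant $C$ such that, if $E\subseteq\mathbb{R}^m$ has finite Gaussian perimeter and $\gamma(E)=\Phi(u)$, then for some unit vector $\e$ the half-space $H=\{\xi:\ip\xi\e<u\}$ satisfies
$$\Big|\int_E\xi\,d\gamma-\int_H\xi\,d\gamma\Big|\le C(1+u^2)\big(\Per(E)-\Phi'(u)\big).$$
\end{theorem}

\section{Localization of Nearly Extremal Sets}\label{S:loc}

In this section and the next, the angles satisfy \eqref{eq:range}, and
$$h=\cos\theta,\qquad c=\cos\omega,\qquad t=-\cos\alpha .$$
The symbols $\Delta,\q,a_1,a_2$ refer to this triple. It is admissible, because
$$\Delta=\big(\cos\alpha-\cos(\theta+\omega)\big)\big(\cos(\theta-\omega)-\cos\alpha\big).$$
Write $L_0=L(h,c,t)=V(\alpha)$, $\ell_0=\ell(h,c,t)$ and $p=T(t)=p(\alpha)$. By Lemmas~\ref{L:laplace} and~\ref{L:avg}, every admissible $(h',c',t')$ and every set $A'$ with $\mu(A')\ge T(h')$ satisfy
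\begin{equation}\label{eq:test}
\mu\{\psi_{A',c'}\le Ce^{m\ell_0}\}\ge T(t')\quad\Longrightarrow\quad \ell(h',c',t')\le\ell_0+O\Big(\frac{\log m}m\Big).
\end{equation}

We assume throughout this section that $\mu(A)=T(h)$ and that
\begin{equation}\label{eq:hyp}
B=\{\psi_{A,c}\le L_0\}\quad\text{satisfies}\quad\mu(B)\ge p .
\end{equation}
We will deform $B$ in three ways and apply \eqref{eq:test} to each deformation.

The first deformation is a neighborhood. Let $\rho$ be the angle between $\y_0$ and $\q$. Since $a_1,a_2>0$, the direction of $\q$ lies between $\y_0$ and $\z_0$. Thus $c=|\q|\cos\rho$ and $h=|\q|\cos(\alpha-\rho)$, which imply $\rho<\pi/2$ and $\alpha-\rho\le\theta$. Put $u_0=1+1/\kappa$. For $u\in[u_0,u_0+1]$ define
$$s(u)=\alpha-\arccos(u/\sqrt m)\in(0,\rho),\qquad c_u=|\q|\cos(\rho-s(u)),\qquad t_u=-u/\sqrt m .$$
Rotating $\y_0$ toward $\z_0$ by the angle $s(u)$ gives a unit vector whose inner products with $\z_0$ and $\q$ are $-t_u$ and $c_u$. So the triple $(h,c_u,t_u)$ has the same vector $\q$. It is therefore admissible, and
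\begin{equation}\label{eq:same}
\ell(h,c_u,t_u)=\ell_0 .
\end{equation}
Let $D_u$ be the set of points within angle $s(u)$ of the closed set $B$, and let $\delta=(\log m)/\sqrt m$.

\begin{lemma}\label{L:nbhd}
For $u\in[u_0,u_0+1]$ we have $\psi_{A,c_u}\le Ce^{m\ell_0}$ on $D_u$, and $\mu(D_u)=\Phi(u)+O(\delta)$.
\end{lemma}

\begin{proof}
On $B$ the first claim is clear, since $c_u\ge c$. Let $\y\in B$ and $\angle(\y,\y')=s\in(0,s(u)]$. In the plane of $\y,\y'$, the vector
$$\q'=\frac{|\q|}{\sin s}\big(\y'\sin\rho-\y\sin(\rho-s)\big)$$
satisfies $|\q'|=|\q|$, $\ip{\q'}\y=c$ and $\ip{\q'}{\y'}=|\q|\cos(\rho-s)\le c_u$. Suppose $\ip\x{\y'}\ge c_u$ and $\ip\x\y<c$. The signs of the two coefficients of $\q'$ give $\ip{\x-\q'}{\q'}\ge0$, so $\x$ lies in a fixed cap of measure $T(|\q|)$. By \eqref{eq:capbound},
$$\psi_{A,c_u}(\y')\le\psi_{A,c}(\y)+T(|\q|)\le L_0+e^{(m-1)\ell_0}\le Ce^{m\ell_0}.$$

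The effective angle of $B$ is at least $\pi-\alpha$, so Proposition~\ref{P:levy} gives $\mu(D_u)\ge T(t_u)$. On the other hand $\partial_t\ell\le-1/C$ by \eqref{eq:grad}. Hence \eqref{eq:test} and \eqref{eq:same} give $\mu(D_u)<T(t_u-C(\log m)/m)$ for a large enough $C$. Now use \eqref{eq:clt}.
\end{proof}

So the neighborhoods of $B$ grow almost as slowly as isoperimetry allows. This singles out a direction $\e$, and the second deformation is a translation in that direction.

\begin{lemma}\label{L:locA}
There are a unit vector $\e$ and a constant $C_0$ such that, with $\eta_0=C_0\epsilon_m$, the set
$$\tilde A=\{\x\in A:|\ip\x\e-h|\le\eta_0\}$$
has measure at least $(1-2/m)\mu(A)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the choice of $\e$.} For $\xi\in\mathbb{R}^m\setminus\{0\}$ let $F(\xi)$ be the angular distance from $\xi/|\xi|$ to $B$. Then $|\nabla F(\xi)|\le1/|\xi|$ almost everywhere, and the cone $E_u=\{F\le s(u)\}$ has $\gamma(E_u)=\mu(D_u)$. Under $\gamma$ the length and direction of $\xi$ are independent, and $\int|\xi|^{-1}d\gamma\le(m-2)^{-1/2}$. Since $s'(u)\ge m^{-1/2}$, the coarea formula and Lemma~\ref{L:nbhd} give
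\begin{align*}
\int_{u_0}^{u_0+1}\Per(E_u)\,du&\le\sqrt{\frac m{m-2}}\,\big(\mu(D_{u_0+1})-\mu(D_{u_0})\big)\\
&=\int_{u_0}^{u_0+1}\Phi'(u)\,du+O(\delta).
\end{align*}
Fix $u$ with $\Per(E_u)\le\Phi'(u)+C\delta$, and write $E=E_u$. Then $\gamma(E)=\Phi(\bar u)$ with $\bar u=u+O(\delta)$. Theorem~\ref{T:BBJ} provides $\e$ and $H=\{\xi_1<\bar u\}$, where $\xi_1=\ip\xi\e$. As $\gamma(E)=\gamma(H)$,
\begin{equation}\label{eq:close}
\int_{E\triangle H}|\xi_1-\bar u|\,d\gamma=\int(1_E-1_H)\,\xi_1\,d\gamma\le C\delta .
\end{equation}

\emph{Step 2: the measure of a translate.} Let $\tau=(\log m)^{-1/2}$ and
$$\Gamma=\big\{\xi:\ \big||\xi|-\sqrt m\big|\le3\sqrt{\log m},\ \ |\xi_1|\le3\sqrt{\log m}\big\}.$$
By Gaussian concentration, $\gamma(\Gamma)\ge1-m^{-2}$. Put $g(r)=e^{-\tau r-\tau^2/2}$, so that $\gamma(Z+\tau\e)=\int_Zg(\xi_1)\,d\gamma$ for every set $Z$. By the Cauchy--Schwarz inequality, the integral of $g(\xi_1)$ outside $\Gamma$ is $O(1/m)$. On $\Gamma$ we have $|g(\xi_1)-g(\bar u)|\le C|\xi_1-\bar u|$. Hence, by \eqref{eq:close} and \eqref{eq:clt},
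\begin{align}
\gamma\big((E\cap\Gamma)+\tau\e\big)&=\Phi(\bar u+\tau)+\int_\Gamma(1_E-1_H)\big(g(\xi_1)-g(\bar u)\big)\,d\gamma+O(1/m)\notag\\
&\ge\Phi(u+\tau)-C\delta\ \ge\ T(t'),\label{eq:translate}
\end{align}
where $t'=t_u-\tau/\sqrt m+C(\log m)/m$.

\emph{Step 3: the part of $A$ below the band.} Let $0<\eta\le1$, and suppose that $A'=\{\x\in A:\ip\x\e\le h-\eta\}$ has measure at least $\mu(A)/m$. By \eqref{eq:logT}, $\mu(A')\ge T(h')$ with $h'=h+C(\log m)/m$.

For $\xi\in E\cap\Gamma$ let $\y=\xi/|\xi|\in D_u$ and $\y'=(\xi+\tau\e)/|\xi+\tau\e|$. We have $|\xi+\tau\e|^2=|\xi|^2+O(1)$ and $\tau/|\xi|=\tau/\sqrt m+O(1/m)$. Therefore
$$\ip\x{\y'}=\ip\x\y+\frac\tau{\sqrt m}\ip\x\e+O(1/m)\qquad(\x\in\Sp).$$
Let $c'=c_u+\tau(h-\eta)/\sqrt m+C/m$ with $C$ large. If $\x\in A'$ and $\ip\x{\y'}\ge c'$, then $\ip\x\y\ge c_u$. So $\psi_{A',c'}(\y')\le\psi_{A,c_u}(\y)\le Ce^{m\ell_0}$.

Thus the cone over $\{\psi_{A',c'}\le Ce^{m\ell_0}\}$ contains $(E\cap\Gamma)+\tau\e$, and by \eqref{eq:translate} we may apply \eqref{eq:test}. At $(h,c_u,t_u)$, formula \eqref{eq:grad} gives $\partial_t\ell=(h+O(m^{-1/2}))\,\partial_c\ell$. Taylor's formula at this point yields
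$$\ell(h',c',t')=\ell_0+|\partial_c\ell|\,\frac{\tau\eta}{\sqrt m}+O\Big(\frac{\log m}m\Big),$$
with a constant independent of $\eta$. So \eqref{eq:test} forces $\eta\le C\delta/\tau=C\epsilon_m$.

Consequently, for large $C_0$ the part of $A$ with $\ip\x\e<h-\eta_0$ has measure less than $\mu(A)/m$. The part with $\ip\x\e>h+\eta_0$ has measure at most $T(h+\eta_0)\le\mu(A)/m$, by \eqref{eq:logT}.
\end{proof}

By \eqref{eq:logT} we have $\mu(\tilde A)\ge T(\tilde h)$ with $\tilde h=h+C/m^2$. Define
$$\tilde c=c+2m^{-2},\qquad \tilde B=\{\psi_{\tilde A,\tilde c}\le3L_0\},\qquad w(\y)=\ip\y\e,\qquad N=e^{-\log^2m}.$$
The third deformation moves points away from $\e$. It shows that $\tilde B$ is also concentrated in a band.

\begin{lemma}\label{L:locB}
We have $\mu(\tilde B)\le T(t-C(\log m)/m)\le m^Cp$. Moreover, there is a constant $C_1\ge\max\{1,C_0\}$ such that, with $\eta=C_1\epsilon_m$ and $G=\{|w+t|\le\eta\}$,
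$$\mu(\tilde B\setminus G)\le Np .$$
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{eq:test}, \eqref{eq:grad} and \eqref{eq:logT}. Suppose the second fails. The constants below do not depend on $C_1$. By \eqref{eq:logT},
$$\mu\{|w|>|t|+\eta/4\}\le m^Ce^{-m\eta^2/32}p\le Np/2 .$$
This set contains $\{w<-t-\eta\}$, because $t\ge-C/\sqrt m$. So the part of $\tilde B$ on which $-t+\eta<w\le|t|+\eta/4$ has measure at least $Np/2$. In particular it is nonempty, so $t>3\eta/8$ and $|t|+\eta/4\le2t$. By the pigeonhole principle there are $w_0\in[-t+\eta,2t]$ and $B'\subseteq\tilde B$ such that $\mu(B')\ge Np/(Cm)$ and $|w-w_0|\le1/m$ on $B'$.

The map $\y\mapsto\y'=(\y-\delta\e)/|\y-\delta\e|$ is a diffeomorphism of the sphere. On $B'$ its Jacobian is
$$\frac{1-\delta w}{(1-2\delta w+\delta^2)^{m/2}}=\exp\big(m\delta w_0+O(\log^2m)\big).$$
So the image of $B'$ has measure at least $p\exp(m\delta w_0-C\log^2m)$. Put
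$$d=-\frac{(1-t^2)\,\delta w_0}{t}+\frac{C_2\delta^2}{t}.$$
Since $|w_0|\le2t$ and $\delta/t\to0$, we have $|d|\le3\delta$ and $t+d>0$. By \eqref{eq:logT},
$$\log T(t+d)\le\log p+m\delta w_0-C_2\log^2m+O(\log^2m).$$
Fix $C_2$ so large that the image of $B'$ has measure at least $T(t+d)$.

For $\y\in B'$ and $\x\in\tilde A$,
$$\ip\x{\y'}\le(1+\delta w_0)\ip\x\y-\delta(h-\eta_0)+O(\delta^2).$$
Hence $\psi_{\tilde A,c'}(\y')\le\psi_{\tilde A,\tilde c}(\y)\le3L_0$ for $c'=c-\delta(h-\eta_0-cw_0)+C\delta^2$. By \eqref{eq:test}, $\ell(\tilde h,c',t+d)\le\ell_0+O(\delta^2)$. But \eqref{eq:grad} and Taylor's formula give
\begin{align*}
\ell(\tilde h,c',t+d)-\ell_0
&=\frac{c+ht}\Delta\,\delta\Big(h-\eta_0-cw_0+\frac{(h+ct)w_0}t\Big)+O\Big(\frac{\delta^2}t\Big)\\
&=\frac{c+ht}\Delta\,\delta\Big(\frac{h(t+w_0)}t-\eta_0\Big)+O\Big(\frac{\delta^2}t\Big).
\end{align*}
As $t+w_0\ge\eta$, we obtain $\eta\le C(\eta_0+\delta)$. This is a contradiction if $C_1$ is large.
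\end{proof}

\section{Proof of Theorem~\ref{T:main}}\label{S:proof}

Let $v\in[L_0/2,L_0]$ and suppose that $\mu\{\psi_{A,c}\le v\}\ge p$. We will show that
\begin{equation}\label{eq:goal}
v\ge(1-C\epsilon_m)L_0 ,
\end{equation}
which proves the theorem with $C(\kappa)=2C$. Hypothesis \eqref{eq:hyp} holds, so we may use $\e$, $\tilde A$, $\tilde B$, $G$ and $\eta=C_1\epsilon_m$ from Section~\ref{S:loc}. We write $n=m-1$. The symbol $\nn$ stands for any scalar or vector of size at most $m^CN$; such a quantity is smaller than every fixed power of $1/m$.

\medskip
\emph{Step 1: smoothing.} Let
$$k(s)=\frac1{1+\exp(-m^4(s-c-m^{-2}))}.$$
Then $0<k<1$ and $0<k'\le m^4k$. Also $k(s)\le e^{-m^2}$ for $s\le c$, and $k(s)\ge1-e^{-m^2}$ for $s\ge\tilde c$. Let $P=P_\y$ be the orthogonal projection onto $\y^\perp$. Define two smooth functions and a smooth tangent vector field by
$$\psi(\y)=\int_{\tilde A}k\,d\mu(\x),\qquad\sigma(\y)=\int_{\tilde A}k'\,d\mu(\x),\qquad X(\y)=\int_{\tilde A}k\,P(\x-a_1\e)\,d\mu(\x),$$
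where $k$ and $k'$ are evaluated at $\ip\x\y$. We have
\begin{equation}\label{eq:sandwich}
(1-e^{-m^2})\,\psi_{\tilde A,\tilde c}\le\psi\le\psi_{A,c}+e^{-m^2}.
\end{equation}
In particular $W=\{\psi\le2L_0\}$ is contained in $\tilde B$. Since $L_0\ge e^{-Cm}$, we have $e^{-m^2}=\nn L_0$.

Gradients and divergences are taken on the sphere. For a constant vector $\z$ we have $\dv(P\z)=-n\ip\z\y$. Therefore $\nabla\psi=\int_{\tilde A}k'\,P\x\,d\mu(\x)$ and
\begin{equation}\label{eq:divX}
\dv X=\int_{\tilde A}\Big(k'\,\ip{P\x}{P(\x-a_1\e)}-nk\,\ip{\x-a_1\e}\y\Big)\,d\mu(\x).
\end{equation}

\medskip
\emph{Step 2: pointwise estimates.} Fix $\y\in W\cap G$ and let $\q_\y=a_1\e+a_2\y$. Then $|\q_\y|^2=|\q|^2+O(\eta)$. Since $a_1h+a_2c=|\q|^2$, every $\x\in\tilde A$ satisfies
$$\ip\x{\q_\y}\ge|\q|^2-a_1\eta+a_2(\ip\x\y-c).$$
Let $C_3$ be a large constant, put $\beta=C_3\sqrt\eta$, and let $\mathbf u$ be any unit vector orthogonal to $\e$ and $\y$. The last inequality has two consequences for $\x\in\tilde A$:
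\begin{align*}
\ip\x\y>c+C_3\eta\quad&\Longrightarrow\quad\frac{\ip\x{\q_\y}}{|\q_\y|}\ge\sqrt{|\q|^2+\eta},\\
\ip\x\y\ge c,\ \ \ip\x{\mathbf u}\ge\beta\quad&\Longrightarrow\quad\frac{\ip\x{\q_\y+\beta\mathbf u}}{|\q_\y+\beta\mathbf u|}\ge\sqrt{|\q|^2+\eta}.
\end{align*}
By \eqref{eq:capbound}, each of the two sets of such $\x$ has measure at most
\begin{equation}\label{eq:rare}
(1-|\q|^2-\eta)^{n/2}\le CmL_0e^{-n\eta/2}=\nn L_0 .
\end{equation}
So in the integrals for $\psi$, $\sigma$, $X$, $\nabla\psi$ and $\dv X$ we may replace $\tilde A$ by
$$A_\y=\{\x\in\tilde A:c\le\ip\x\y\le c+C_3\eta\},$$
at the cost of an error $\nn L_0$.

Let $\x_\perp$ be the component of $\x$ orthogonal to $\e$ and $\y$. For $\x\in A_\y$, the inner products of $\x-\q_\y$ with $\e$ and with $\y$ are $O(\eta)$. As $|w(\y)|$ is bounded away from $1$, it follows that $\x=\q_\y+\x_\perp+O(\eta)$, and so $P\x=a_1P\e+\x_\perp+O(\eta)$. Put
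$$U=\int_{A_\y}k\,\x_\perp\,d\mu(\x),\qquad U'=\int_{A_\y}k'\,\x_\perp\,d\mu(\x).$$
Apply \eqref{eq:rare} with $\mathbf u$ in the direction of $U$, and then in the direction of $U'$. This gives $|U|\le\beta\psi+\nn L_0$ and $|U'|\le\beta\sigma+\nn L_0$. Moreover,
$$X=U+O(\eta\psi)+\nn L_0,\qquad\nabla\psi=a_1\sigma P\e+U'+O(\eta\sigma)+\nn L_0 .$$
Both $U$ and $U'$ are orthogonal to $\e$ and $P\e$, and $\beta^2=O(\eta)$. Using $\psi\le2L_0$ and $\sigma\le2m^4L_0$, we get
\begin{align}
\ip X{\nabla\psi}&=O(\eta\psi\sigma)+\nn L_0^2,\label{eq:p1}\\
\ip{\nabla\psi}\e&=\big(h+ct+O(\eta)\big)\sigma+\nn L_0 .\label{eq:p2}
\end{align}
For $\x\in A_\y$ we also have $\ip{\x-a_1\e}\y=a_2+O(\eta)$ and
$$\ip{P\x}{P(\x-a_1\e)}=1-c^2-a_1(h+ct)+O(\eta)=\frac\Delta{1-t^2}+O(\eta).$$
So \eqref{eq:divX} becomes
\begin{equation}\label{eq:p3}
\dv X=\Big(\frac\Delta{1-t^2}+O(\eta)\Big)\sigma-n\big(a_2+O(\eta)\big)\psi+\nn L_0 .
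\end{equation}

We now use \eqref{eq:p2} to eliminate $\sigma$ from \eqref{eq:p1} and \eqref{eq:p3}. Set
$$b=\frac{\Delta}{(1-t^2)(h+ct)},\qquad R=m^CL_0\,\big(N+1_{W\setminus G}\big).$$
If $C$ is large, then everywhere on $W$
\begin{align}
\dv X&\le(b+C\eta)\ip{\nabla\psi}\e-n(a_2-C\eta)\psi+R,\label{eq:i1}\\
\ip X{\nabla\psi}&\ge-C\eta\,\psi\,\ip{\nabla\psi}\e-L_0R,\label{eq:i2}\\
nw\psi&\le-n(t-\eta)\psi+R.\label{eq:i3}
\end{align}
On $W\cap G$ the first two inequalities were just proved, and the third is the definition of $G$. On $W\setminus G$ all three hold because $\psi$, $|X|$, $|\nabla\psi|$ and $|\dv X|$ are at most $Cm^4L_0$ on $W$. By Lemma~\ref{L:locB},
$$\int_WR\,d\mu=\nn L_0p .$$

\medskip
\emph{Step 3: the choice of a level.} Let $dS$ denote hypersurface measure divided by the area of $\Sp$. By Sard's theorem and the coarea formula, $\psi$ has a regular value $\lambda\in[(1+1/m)v,(1+2/m)v]$ such that
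\begin{equation}\label{eq:level}
\int_{\{\psi=\lambda\}}\frac{L_0R}{|\nabla\psi|}\,dS\le\frac{2m}v\int_WL_0R\,d\mu=\nn L_0p .
\end{equation}
Let $\Omega=\{\psi<\lambda\}$. Its closure lies in $W\subseteq\tilde B$, and by \eqref{eq:sandwich} it contains $\{\psi_{A,c}\le v\}$. By Lemma~\ref{L:locB}, therefore,
$$\mu(\Omega)=T(t')\qquad\text{with}\qquad t-C(\log m)/m\le t'\le t .$$
The boundary of $\Omega$ is smooth, with outer normal $\nu=\nabla\psi/|\nabla\psi|$. Among sets of measure $T(t')$, the integral of $-w$ is largest on $\{w\le-t'\}$. So the divergence theorem and \eqref{eq:bary} give
\begin{equation}\label{eq:flux}
\int_{\partial\Omega}\ip\e\nu\,dS=-n\int_\Omega w\,d\mu\le S^*,\qquad\text{where }S^*=(1-t'^2)f(t').
\end{equation}

\medskip
\emph{Step 4: integration.} Let $I=\int_\Omega\psi\,d\mu$. The field $\psi P\e$ has divergence $\ip{\nabla\psi}\e-nw\psi$, and $\psi=\lambda$ on $\partial\Omega$. Thus \eqref{eq:flux} and \eqref{eq:i3} give
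$$\int_\Omega\ip{\nabla\psi}\e\,d\mu\le\lambda S^*-n(t-\eta)I+\nn L_0p .$$
For the field $X$, the estimates \eqref{eq:i2}, \eqref{eq:level} and \eqref{eq:flux} give
$$\int_\Omega\dv X\,d\mu=\int_{\partial\Omega}\ip X\nu\,dS\ge-C\eta\lambda S^*-\nn L_0p .$$
Integrating \eqref{eq:i1} over $\Omega$ and inserting these two bounds, we find
$$n(a_2+bt-C\eta)\,I\le(b+C\eta)\,\lambda S^*+\nn L_0p .$$
By \eqref{eq:logT} we have $\lambda S^*\ge L_0p/C$, so the last term can be absorbed into $C\eta\lambda S^*$. Also
$$\frac{a_2+bt}b=\frac{(h+ct)(c+ht)+t\Delta}\Delta=\frac{(1-t^2)(t+hc)}\Delta ,$$
and both this quantity and $b$ are bounded away from zero and infinity. Hence
\begin{equation}\label{eq:key}
\lambda f(t')\ge(1-C\eta)\,\frac{m(t+hc)}\Delta\,I .
\end{equation}

It remains to bound $I$ by rearrangement. By \eqref{eq:sandwich}, \eqref{eq:avg} and \eqref{eq:J},
$$I\ge(1-e^{-m^2})J(\tilde h,\tilde c,t')\ge(1-C\eta)\,\frac\Delta{m(t+hc)}\,L(\tilde h,\tilde c,t')f(t').$$
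Since $t'\le t$, and since $\tilde h-h$ and $\tilde c-c$ are $O(m^{-2})$, formula \eqref{eq:L} gives
$$L(\tilde h,\tilde c,t')\ge L(\tilde h,\tilde c,t)=(1+O(1/m))L_0 .$$
Substituting into \eqref{eq:key}, we get $\lambda\ge(1-C\eta)L_0$. As $\lambda\le(1+2/m)v$, this is \eqref{eq:goal}.\qed

\section{Proofs of Corollary~\ref{C:main} and Proposition~\ref{P:notexact}}

\begin{proof}[Proof of Corollary~\ref{C:main}]
Here constants depend on $\theta,\omega,u$. Each application of Theorem~\ref{T:main} below satisfies \eqref{eq:range} for some fixed $\kappa$. Let $h=\cos\theta$ and $c=\cos\omega$.

Choose $t$ with $T(t)=\Phi(u)$. By \eqref{eq:clt}, $t=-u/\sqrt m+O(m^{-3/2})$. Theorem~\ref{T:main} gives $Q_A(\Phi(u))\ge(1-C\epsilon_m)L(h,c,t)$ for every $A$, while the quantile of a cap equals $L(h,c,t)$. Now \eqref{eq:quantile} follows from \eqref{eq:L} and the expansion
$$\ell(h,c,t)=\tfrac12\log\Delta_0-b_0t-\Big(b_0^2+\frac{1-\Delta_0}{2\Delta_0}\Big)t^2+O(|t|^3).$$

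Next let $c'=\cos(\omega+u/\sqrt m)$. For $t=O(m^{-1/2})$, \eqref{eq:grad} and \eqref{eq:L} give
$$\log\frac{L(h,c',t)}{V(\pi/2)}=\frac{c}{\Delta_0}\big(u\sqrt m\sin\omega-mht\big)+O(1).$$
Take $t_\pm=u\sin\omega/(h\sqrt m)\pm C/m$ with $C$ large. Then $L(h,c',t_-)\ge2V(\pi/2)$ and $L(h,c',t_+)\le V(\pi/2)$. By Theorem~\ref{T:main}, the probability in \eqref{eq:enlarge} is at least $1-T(t_-)$ for every $A$. For a cap it is at most $1-T(t_+)$. By \eqref{eq:clt}, both bounds equal $\Phi(u\sin\omega/h)+O(m^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:notexact}]
Choose $\alpha'\in(\alpha,\pi-\omega)$, so that $V(\alpha')<V(\alpha)$. Let $Z$ be a cap with pole $-\z_0$ and positive angle less than $\pi-\omega-\alpha'$. Take it so small that it misses $\Cp(\z_0,\theta)$ and that $\mu(Z)<V(\alpha)-V(\alpha')$. Choose $\theta'<\theta$ so that $A=\Cp(\z_0,\theta')\cup Z$ has effective angle $\theta$.

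If $\alpha\le\angle(\z_0,\y)\le\alpha'$, then $\Cp(\y,\omega)$ misses $Z$. Therefore
$$\mu(A\cap\Cp(\y,\omega))\le\mu\big(\Cp(\z_0,\theta')\cap\Cp(\y_0,\omega)\big)<V(\alpha),$$
where $\angle(\z_0,\y_0)=\alpha$. The last inequality is strict because the interior of $\Cp(\y_0,\omega)$ meets the boundary of $\Cp(\z_0,\theta)$. If $\angle(\z_0,\y)>\alpha'$, the intersection has measure at most $V(\alpha')+\mu(Z)<V(\alpha)$.

So the continuous function $\y\mapsto\mu(A\cap\Cp(\y,\omega))$ has maximum less than $V(\alpha)$ on the compact set $\{\angle(\z_0,\y)\ge\alpha\}$. This set has measure $p(\alpha)$, and hence $Q_A(p(\alpha))<V(\alpha)$.
\end{proof}

\end{document}
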